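# A Noise Threshold for Collapse to the Origin in Gradient Descent with Proportional Updates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Optimizers for deep networks often tie the length of a step to the size of the weights, following LARS [13] and PercentDelta [1]. For a single layer $w\in\mathbb R^d$ and a mini-batch loss $f_k$, the LARS update is

$$w_{k+1}=T_k(w_k)=w_k+\eta_k\|w_k\|\,u_k(w_k),\qquad u_k=-\frac{\nabla f_k}{\|\nabla f_k\|},\tag{1}$$

where the norm is Euclidean and $u_k=0$ wherever the gradient vanishes.

This rule has a fixed point at the origin, whatever the loss. Gitman, Dilipkumar and Parr [8] observed that it can attract half of the line when $d=1$. In higher dimensions they assume that the iterates stay away from it. One might expect the problem to disappear there, since the iterates can go around a point. With mini-batches it does not: we show that LARS can *collapse*, meaning $w_k\to0$, in every dimension and from every initialization. How much gradient noise does it take to prevent this?

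We take $d\ge2$, $0<\eta_k\le1/4$, and $C^2$ losses that are independent of each other and of $w_0$. Their distributions may change with $k$. This covers sampling with replacement, any predetermined data order with fresh augmentation noise, and random reshuffling after conditioning on the permutations.

Let $\xi_k=u_k(0)$ be the update direction at the origin, and suppose for now that all the $\xi_k$ have covariance $\Sigma$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma^{1/2}$, and put

$$s=\operatorname{tr}\Sigma^{1/2}=\sigma_1+\dots+\sigma_d .$$

For small fixed learning rates, **the threshold is $s=1$, up to an error of $\sigma_1$**.

- If $s<1-\sigma_1$, there is a logistic regression problem with covariance exactly $\Sigma$ and a nonzero minimizer on which LARS almost surely collapses from every initial point (Theorem 1).
- If $s>1+\sigma_1$, randomly initialized LARS almost surely does not collapse, except possibly for countably many learning rates. The losses may be non-convex and the means $\mathbb E\xi_k$ are arbitrary. We only need the $u_k$ to be uniformly Lipschitz near the origin (Theorem 2).

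For isotropic noise the window has width of order $1/d$, and the critical root-mean-square noise is asymptotically $d^{-1/2}$. We also treat decaying learning rates. For sampling with replacement, we show that any nondegenerate noise suffices when $d\ge3$, but not when $d=2$.

## 2 Related Work

The convergence analyses of LARS that we know exclude the origin by assumption or by changing the algorithm. Theorems 2 and 3 of [8] assume a positive lower bound on $\|w_k\|$. You et al. [14] replace $\|w_k\|$ by a function bounded away from zero, and the recent OrScale method [9] keeps its trust ratio in a fixed band.

Classical results on avoiding unstable points [10] need noise that does not vanish at the point. For vanishing noise, Chen et al. [6] give conditions under which a diffusion model of SGD is attracted to an invariant set. In dimension above one their condition is only sufficient. It also requires a smooth drift, whereas (1) is not differentiable at the origin. Peres, Popov and Sousi [11] give a trace condition for transience of walks with mean-zero steps, and the mean-zero case of Theorem 4(a) adapts their argument. In Theorem 2, by contrast, the mean step may be much larger than the noise.

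Our main estimate follows an idea of Furstenberg [7]: growth is forced when random maps cannot all preserve one distribution of directions. Quantitative versions using entropy or Fisher information are known for linearized flows and matrix products [2, 3, 4]. For the nonlinear maps (1) we use a Schur test, with a weight borrowed from Catoni [5]. Expanding an epoch to second order, as we do in Section 3, is standard for SGD [12].

We start with logistic regression, where the threshold can be seen directly, and turn to general losses in Section 4. Proofs of the lemmas and theorems are in the Appendix.

## 3 Collapse analysis of logistic regression

### 3.1 Two opposite examples

The logistic loss of one example is $\log(1+e^{-a\langle\xi,w\rangle})$, where $a>0$ and $\|\xi\|=1$. Its update direction equals $\xi$ at every $w$. Two consecutive steps with directions $e$ and $-e$ give

$$w\mapsto w+\eta\Big(\|w\|-\big\|w+\eta\|w\|e\big\|\Big)e=w-\eta^2\langle e,w\rangle e+O(\eta^3\|w\|).$$

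Without the proportional factor these steps would cancel. With it, they act as weight decay on one coordinate.

This suggests where the threshold comes from. Suppose a fraction $\pi_i$ of the steps is spent on such pairs along the $i$-th eigenvector of $\Sigma$. Per step, the square of that coordinate decays at rate about $\eta^2\pi_i$, while noise adds $\eta^2\sigma_i^2\|w\|^2$ to it. Decay should win if $\sum_i\sigma_i^2/\pi_i<1$, and the infimum of this sum over $\pi$ is $s^2$.

### 3.2 Attraction to the origin in every dimension

The following lemma makes the calculation rigorous.

**Lemma 1.** *Suppose that $u_k\equiv\xi_k$ and that every $\xi_k$ has covariance $\Sigma$. Divide the steps into epochs of length $N$. Suppose that in each epoch the mean directions $b_1,\dots,b_N$ sum to zero, and that $A=\sum_{i<j}b_jb_i^\top$ satisfies*

$$QA+A^\top Q+N\operatorname{tr}(Q\Sigma)\,I\preceq-\delta I,\tag{2}$$

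*where $Q\succ0$ and $\delta>0$ are the same for all epochs. Then there are $\eta_*,c>0$ such that, for every nonincreasing schedule with $\eta_0\le\eta_*$ and every $w_0$, almost surely*

$$\sup_k\ \|w_k\|\exp\Big(c\sum_{j<k}\eta_j^2\Big)<\infty .\tag{3}$$

In particular, LARS collapses whenever $\sum_k\eta_k^2=\infty$, and it does so geometrically with a fixed learning rate.

**Corollary 1.** *Take $N$ logistic examples whose directions sum to zero and span $\mathbb R^d$. If every epoch uses each example once, in any order, the conclusion of Lemma 1 holds.*

*Proof.* Condition on the orders, so that $\Sigma=0$, and take $Q=I$. For every order, $A+A^\top=-\sum_jb_jb_j^\top\prec0$. ∎

For instance, the $2d$ examples $a\xi\in\{2e_i,-e_i\}$ have a nonzero minimizer, yet LARS with random reshuffling collapses on them.

### 3.3 Attraction in the presence of noise

**Theorem 1.** *Let $\Sigma\succeq0$ satisfy $s^2+\operatorname{tr}\Sigma<1$. There is a periodic sequence of finitely supported distributions of logistic losses such that:*

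- *every $\xi_k$ has covariance $\Sigma$;*
- *the expected loss over a period has a unique minimizer, and it is not the origin;*
- *the conclusion of Lemma 1 holds.*

Since $\operatorname{tr}\Sigma\le\sigma_1s$, the hypothesis holds whenever $s<1-\sigma_1$.

## 4 General smooth losses

We now show that no other losses or data order can overcome substantially more noise than this construction. Write $B_R$ for the open ball of radius $R$ about the origin.

**Assumption 1.** There are $R\in(0,\infty]$ and $\ell\ge0$ such that, almost surely, every $u_k$ has unit length and satisfies $\|Du_k\|_{\rm op}\le\ell$ on $B_R$.

If $\nabla f_k$ is $L$-Lipschitz and $\|\nabla f_k(0)\|\ge G>0$, we can take $R=G/(2L)$ and $\ell=2L/G$. In Section 3 we have $\ell=0$ and $R=\infty$. Put $r=\min\{R,1/(\ell\sqrt d)\}$, with the convention $1/0=\infty$.

From here on the covariance of $\xi_k$ may depend on $k$.

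**Assumption 2** (with parameters $\tau\ge0$, $\kappa\ge1$). For each $k$, the covariance of $\zeta=\xi_k-\mathbb E\xi_k$ has orthonormal eigenvectors $(e_i)_{i\in J}$, with eigenvalues $\sigma_i^2>0$, such that

$$\sum_{i\in J}\sigma_i-\max_{i\in J}\sigma_i\ge\tau,\qquad \mathbb E\langle\zeta,v\rangle^4\le\kappa^2\big(\mathbb E\langle\zeta,v\rangle^2\big)^2\quad\text{for all } v\in\operatorname{span}(e_i)_{i\in J}.$$

We allow $J=\emptyset$, so the assumption always holds with $\tau=0$ and $\kappa=1$. The moment condition affects only how small the learning rate must be. Indeed, suppose $s-\sigma_1\ge\tau+\delta$ at every step, with $0<\delta\le1$. Since $\|\zeta\|\le2$, the assumption holds with $J=\{i:\sigma_i\ge\delta/d\}$ and $\kappa=2d/\delta$.

### 4.1 Basic estimates

One step can shrink a given point by the factor $1-\eta$, while the effect of noise is only of order $\eta^2$. We therefore follow all initial points together, weighted by the measure

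$$dm(x)=\frac{dx}{\|x\|},\qquad m(B_\epsilon)=c_d\,\epsilon^{d-1}.$$

Near the origin, a step compresses this measure only at order $\eta^2$. In the next two lemmas we drop the index $k$, and $h$ is any nonnegative measurable function.

**Lemma 2.** *Under Assumption 1, almost surely*

$$\int_{B_r}e^{-2d\ell\eta\|x\|}\,h(Tx)\,dm(x)\le\frac1{\sqrt{1-\eta^2}}\int h\,dm .$$

Noise works against this compression, because different realizations move a concentrated distribution of directions to different places. The next lemma shows that the gain is about $\tau^2\eta^2/2$, against a loss of $\eta^2/2$. For an absolute constant $C\ge1$, define

$$\Gamma(\eta)=\frac{\tau^2-1}{2}-C\kappa(1+\tau)^3\eta,\qquad \Gamma_p(\eta)=\Gamma(\eta)-\frac{\tau^2}{p-1}.$$

**Lemma 3.** *The constant $C$ can be chosen so that, under Assumptions 1 and 2, for $p\ge2$ and $\eta\kappa(1+\tau)\le1$,*

$$\int_{B_r}e^{-3d\ell\eta\|x\|}\big(\mathbb E\,h(Tx)\big)^p\,dm(x)\le e^{-\Gamma_p(\eta)\eta^2}\int h^p\,dm .$$

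To use these estimates we need the iterates to have densities. Call $\eta_k$ *regular* if, almost surely, the preimage under $T_k$ of every Lebesgue-null set is null.

**Lemma 4.** *For each $k$, all but countably many learning rates are regular. If $\ell=0$ and $R=\infty$, all are. If $w_0$ has a density and every $\eta_k$ is regular, then every $w_k$ has a density.*

### 4.2 Escape with a fixed learning rate

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $w_0$ has a density, and $\eta_k\equiv\eta\le1/(\kappa(1+\tau))$ is regular.*

*(a) If $\Gamma(\eta)>0$, then almost surely*

$$\limsup_k\|w_k\|\ge\min\Big\{r,\ \frac{\Gamma(\eta)\,\eta}{3d\ell}\Big\}>0 .$$

*(b) If $\ell=0$ and $R=\infty$, then, whatever the sign of $\Gamma(\eta)$, almost surely*

$$\liminf_k\frac1k\log\|w_k\|\ge\frac{\Gamma(\eta)\,\eta^2}{d-1}.$$

When $\tau>1$, part (a) applies for all regular $\eta$ below a bound that depends only on $\tau$ and $\kappa$. The rate in (b) is asymptotically sharp. For $\Sigma=\sigma^2I$ with $d\sigma^2<1$, the construction of Theorem 1 gives

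$$\limsup_k\frac1k\log\|w_k\|\le\frac{(1+1/d)s^2-1}{2d}\,\eta^2+O_d(\eta^3),\tag{4}$$

while (b) applies with $\tau=(1-1/d)s$. For fixed $s\ne1$, both coefficients of $\eta^2$ are asymptotic to $(s^2-1)/(2d)$ as $d\to\infty$.

The proofs use only that $u_k$ is a $C^1$ unit field on an open set and zero elsewhere. This gives a scale-invariant alternative to the switch to SGD used in [8].

**Corollary 2.** *Let $d\ge16$, let $w_0$ have a density, and fix any deterministic sequence of losses satisfying Assumption 1. Wherever $u_k\ne0$, replace it by $(u_k+\alpha U_k)/\|u_k+\alpha U_k\|$, where $\alpha=2/\sqrt d$ and the $U_k$ are independent uniform unit vectors. Then collapse has probability zero for every regular fixed learning rate below an absolute constant.*

*Proof.* The new fields satisfy Assumption 1 with $2\ell$ in place of $\ell$. By symmetry, the new direction at the origin has mean parallel to $u_k(0)$, and its covariance is scalar on $u_k(0)^\perp$. Along a unit vector of that subspace, its second moment is at least $\alpha^2/(d(1+\alpha)^2)$ and its fourth moment is at most $3\alpha^4/(d^2(1-\alpha)^4)$. Since $\alpha\le1/2$, Assumption 2 holds with $\tau=7/6$ and $\kappa=16$. Apply Theorem 2(a). ∎

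### 4.3 Escape with a decaying learning rate

**Theorem 3.** *Suppose that Assumption 1 holds, $w_0$ has a density, and the learning rates are regular, with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Suppose also that either $\sum_k\eta_k^2<\infty$ or Assumption 2 holds with $\tau>1$. Then almost surely*

$$\sum_k\eta_k\|w_k\|=\infty .$$

*If in addition $\ell=0$, collapse has probability zero.*

Divergence of this sum is what the proof of Theorem 3 in [8] needs from its assumed lower bound on $\|w_k\|$. By Corollary 1, square summability cannot be weakened in the last statement when there is no noise: every small nonincreasing schedule with $\sum_k\eta_k^2=\infty$ permits collapse.

### 4.4 Sampling with replacement

The examples of Section 3 use mean directions that change with time. For nondegenerate noise and small learning rates, this is necessary exactly when $d\ge3$.

**Theorem 4.** *Let the losses be identically distributed and satisfy Assumption 1. Let $\eta_k\equiv\eta$ and $w_0\ne0$.*

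*(a) If $d\ge3$ and $\Sigma\succ0$, collapse has probability zero for all $\eta$ below a positive bound depending on the law of $\xi_k$.*

*(b) If $d=2$ and $u_k\equiv\xi_k$ is uniform on three directions $120^\circ$ apart, then almost surely*

$$\limsup_k\frac1k\log\|w_k\|\le-\frac{\eta^4}{108}+O(\eta^5).$$

## 5 Discussion

The threshold depends on the sum of the standard deviations rather than on the total variance. A data order has a fixed budget of contraction, which it must divide among all the noisy directions. Weak noise in many directions can therefore exhaust that budget.

We have not determined what happens throughout the window $|s-1|\le\sigma_1$. Some correction to $s=1$ is necessary, since the example in Theorem 4(b) has $s=\sqrt2$ and still collapses. The threshold is also a worst-case statement. In our collapsing examples the mean directions cancel over a period, and $\eta_*$ depends on the example.

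Avoiding collapse does not imply convergence to a minimizer, because normalized mini-batch gradients are biased. Nor does it give a lower bound on $\|w_k\|$ at every step. Like the analysis in [8], ours concerns one layer without momentum. The data order may not depend on the iterates.

## 6 Conclusion

We showed that the origin can attract mini-batch LARS in every dimension. The noise needed to rule this out for all data orders is $\operatorname{tr}\Sigma^{1/2}=1$, up to the largest standard deviation. In particular, a random perturbation of the update direction of size $2/\sqrt d$ suffices for $d\ge16$. It remains open how the threshold changes for interacting layers, for momentum, and for the $L_1$ norm.

## Appendix

For $x\ne0$ we write $\theta=x/\|x\|$, $P=I-\theta\theta^\top$ and $\rho=\|Tx\|/\|x\|=\|\theta+\eta u(x)\|$.

### Proof of Lemma 1

Constants here may depend on $N$, $Q$ and $\delta$. Consider an epoch that starts at $x$ and ends at $x^+$, and relabel its directions $\xi_1,\dots,\xi_N$. Let $\eta$ be its first learning rate, and let $\eta'$ be the first rate of the next epoch.

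Every iterate in the epoch equals $x+O(\eta\|x\|)$. A step from $w$ with rate $t$ changes the norm by $t\langle\xi,w\rangle+O(t^2\|w\|)$. Hence the norm before step $j$ is

$$\|x\|+\eta\sum_{i<j}\langle\xi_i,x\rangle+O\big((\eta^2+\eta-\eta')\|x\|\big).$$

Summing the steps gives

$$x^+=x+\eta\|x\|\sum_j\xi_j+\eta^2\sum_{i<j}\xi_j\xi_i^\top x+O\big((\eta^3+\eta-\eta')\|x\|\big).$$

By independence, $\sum_j\xi_j$ has mean zero and covariance $N\Sigma$, and $\sum_{i<j}\xi_j\xi_i^\top$ has mean $A$. With $\|x\|_Q^2=x^\top Qx$, condition (2) gives

$$\mathbb E\|x^+\|_Q^2\le\|x\|_Q^2+\big(-\delta\eta^2+O(\eta^3+\eta-\eta')\big)\|x\|^2.\tag{5}$$

For small $\eta_*$, the right side is at most $\exp(-c_1\eta^2+C_1(\eta-\eta'))\|x\|_Q^2$ with $c_1,C_1>0$. Therefore

$$\|w_{nN}\|_Q^2\exp\Big(c_1\sum_{i<n}\eta_{iN}^2+C_1\eta_{nN}\Big)$$

is a nonnegative supermartingale, and so it is almost surely bounded. For $nN\le k<(n+1)N$ we have $\|w_k\|\le2^N\|w_{nN}\|$ and $\sum_{j<k}\eta_j^2\le N\sum_{i<n}\eta_{iN}^2+N$. This proves (3) with $c=c_1/(2N)$. ∎

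### Proof of Theorem 1 and of (4)

Work in an eigenbasis of $\Sigma$ and put $\beta=\sqrt{1-\operatorname{tr}\Sigma}$. The sum $\sum_i\sigma_i^2/\pi_i$ tends to $s^2<\beta^2$ along the probability vectors $\pi_i\propto\sigma_i+\epsilon$ as $\epsilon\to0$. We can therefore choose positive integers $n_i$, with sum $n$, such that $\pi_i=n_i/n$ satisfies $\sum_i\sigma_i^2/\pi_i<\beta^2$.

A direction of type $(i,\pm)$ has independent coordinates. Coordinate $j\ne i$ is $\sigma_j$ times a fair sign. Coordinate $i$ is $\sqrt{\beta^2+\sigma_i^2}$ times a sign, biased so that this coordinate has mean $\pm\beta$. Such a direction is a unit vector with mean $\pm\beta e_i$ and covariance $\Sigma$.

An epoch consists of $n$ consecutive pairs of steps, of which $n_i$ have types $(i,+),(i,-)$. The partial sums of the means vanish after each pair, so $A=-\beta^2\operatorname{diag}(n_i)$. With $N=2n$ and $Q=\operatorname{diag}(1/\pi_i)$, the left side of (2) equals

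$$-2n\Big(\beta^2-\sum_i\sigma_i^2/\pi_i\Big)I .$$

Hence Lemma 1 applies.

Take $f_k(w)=\log(1+e^{-a_k\langle\xi_k,w\rangle})$, with $a_k=2$ for types $(i,+)$ and $a_k=1$ for types $(i,-)$. Let $F$ be the sum of the expected losses over an epoch. It is strictly convex, because the possible directions span $\mathbb R^d$. It is coercive, because Jensen's inequality gives $F(w)\ge\beta\sum_i|\langle w,e_i\rangle|$. Finally, $\nabla F(0)=-\frac\beta2\sum_in_ie_i\ne0$.

For (4), use the same construction with $n_i=1$, and take $Q=I$. Then (2) and (5) hold with $\delta=2(1-s^2-s^2/d)$, whatever its sign. So $\|w_{2dj}\|^2\exp\big(j(\delta\eta^2-C_2\eta^3)\big)$ is a nonnegative supermartingale for a suitable $C_2=C_2(d)$. Its boundedness gives (4). ∎

### Proof of Lemma 2

On $B_r$ we have $\ell\|x\|\le1$. Thus $x\mapsto\eta\|x\|u(x)$ is $\frac12$-Lipschitz there, and $T$ is injective on $B_r$. For $x\ne0$,

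$$DT=M+\eta\|x\|Du,\qquad M=I+\eta u\theta^\top,\qquad\|M^{-1}\|_{\rm op}\le\tfrac43 .$$

Put $t=\langle u,\theta\rangle$. Using $1-y\ge e^{-3y/2}$ for $0\le y\le1/3$, we get

$$\det DT\ge(1+\eta t)\big(1-\tfrac43\eta\ell\|x\|\big)^d\ge(1+\eta t)\,e^{-2d\ell\eta\|x\|}.$$

Since $\rho^2=1+2\eta t+\eta^2$, we also have

$$(1+\eta t)^2-(1-\eta^2)\rho^2=\eta^2(t+\eta)^2\ge0 .$$

Hence $\det DT/\rho\ge\sqrt{1-\eta^2}\,e^{-2d\ell\eta\|x\|}$. The lemma now follows from the change of variables

$$\int h\,dm\ge\int_{B_r}h(Tx)\,\frac{\det DT(x)}{\rho}\,dm(x).\qquad∎$$

### Proof of Lemma 3

All constants in $O(\cdot)$ are absolute. Put $H=\kappa(1+\tau)$ and $\omega=\kappa(1+\tau)^3\eta^3$. By hypothesis, $H\eta\le1$.

*Step 1: a whitened noise vector.* If $\tau=0$, let $Z=0$. Otherwise let

$$z_i=\frac{\langle\zeta,e_i\rangle}{\sigma_i},\qquad Z=c\sum_{i\in J}z_ie_i,\qquad c=\frac{\tau}{\sum_J\sigma_i-\max_J\sigma_i}\le1 .$$

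Then $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le d$. For every fixed unit vector $\theta$,

$$\mathbb E\langle Z,\theta\rangle^2\le1,\qquad\mathbb E|\langle Z,\theta\rangle|^3\le\kappa,\qquad\mathbb E\langle Z,P\xi\rangle\ge\tau.\tag{6}$$

The second bound follows from Assumption 2 and Cauchy–Schwarz. The third follows from $\mathbb E\,\xi Z^\top=c\sum_J\sigma_ie_ie_i^\top$.

Next, $\langle Z,\zeta\rangle=c\sum_J\sigma_iz_i^2$ has $L^2$ norm at most $\kappa c\sum_J\sigma_i\le H$, since $\sigma_i\le1$. For $x\in B_r$ we have $\|u(x)-\xi\|\le\ell\|x\|\le d^{-1/2}$. Writing $u(x)=\zeta+\mathbb E\xi+(u(x)-\xi)$, we obtain

$$\|\langle Z,u(x)\rangle\|_{L^2}\le H+1+1\le3H.\tag{7}$$

*Step 2: the new direction is correlated with $Z$.* Fix $x\in B_r\setminus\{0\}$ and put

$$X=\langle Z,\theta\rangle,\qquad Y=\langle Z,u(x)\rangle,\qquad S=\Big\langle Z,\frac{Tx}{\|Tx\|}\Big\rangle=\frac{X+\eta Y}{\rho}.$$

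Since $1/\rho=1-\eta\langle\theta,u(x)\rangle+O(\eta^2)$,

$$S=X+\eta\langle Z,Pu(x)\rangle+O(\eta^2)(|X|+|Y|).$$

Also $|\langle Z,Pu(x)\rangle|\le|X|+|Y|$. By (6) and (7),

$$\|S-X\|_{L^2}=O(H\eta),\qquad\mathbb ES\ge\eta\big(\tau-\sqrt d\,\ell\|x\|\big)-O(H\eta^2).$$

Let $t=\tau\eta S$ and $\chi(y)=\min\{y^2,|y|^3\}$. Considering which of $|a|,|b|$ is larger shows that $\chi(a+b)\le8|a|^3+4b^2$. We apply this with $a=\tau\eta X$ and $b=\tau\eta(S-X)$. Using $\tau\eta\le H\eta\le1$, we obtain

$$\mathbb Et\ge\tau^2\eta^2-d\ell\eta\|x\|-O(\omega),\qquad\mathbb Et^2\le\tau^2\eta^2+O(\omega),\qquad\mathbb E\chi(t)=O(\omega).\tag{8}$$

*Step 3: the weight.* Let $\phi(y)=1+y+y^2/2$, $\psi=\log\phi$ and $q=1/(p-1)\le1$. We have $\phi(y)\ge\max\{1/2,|1+y|\}$ and

$$\psi'(y)=\frac{1+y}{\phi(y)}=1-\frac{y^2}{2\phi(y)}.$$

Thus $|\psi'|\le1$ and $|\psi'(y)-1|\le\min\{2,y^2\}$. Integration gives $|\psi(y)|\le|y|$ and $|\psi(y)-y|\le\chi(y)$.

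Since $-q\psi\le\log2$, and $e^a\le1+a+a^2$ for $a\le1$,

$$\phi(y)^{-q}\le1+q\big(-y+\chi(y)+qy^2\big).$$

Together with (8), this yields

$$\big(\mathbb E\,\phi(t)^{-q}\big)^{p-1}\le\exp\big(-(1-q)\tau^2\eta^2+d\ell\eta\|x\|+O(\omega)\big).\tag{9}$$

*Step 4: the Schur test.* Define the random function $W(y)=\phi(\tau\eta\langle Z,y\rangle/\|y\|)$, so that $W(Tx)=\phi(t)$. Hölder's inequality gives

$$\big(\mathbb E\,h(Tx)\big)^p\le\mathbb E\big[h(Tx)^pW(Tx)\big]\,\big(\mathbb E\,\phi(t)^{-q}\big)^{p-1}.$$

Insert (9), multiply by $e^{-3d\ell\eta\|x\|}$ and integrate over $B_r$. Then apply Lemma 2 to $h^pW$, separately for each realization. By Tonelli's theorem, the left side in Lemma 3 is at most

$$\frac{e^{-(1-q)\tau^2\eta^2+O(\omega)}}{\sqrt{1-\eta^2}}\int h(y)^p\,\mathbb EW(y)\,dm(y).$$

Here $y$ is not random, so $\mathbb EZ=0$ and (6) give $\mathbb EW(y)\le1+\tau^2\eta^2/2$. The logarithm of the resulting constant is at most

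$$-(1-q)\tau^2\eta^2+\frac{\tau^2\eta^2}2+\frac{\eta^2}2+O(\omega).$$

This is at most $-\Gamma_p(\eta)\eta^2$ when $C$ is large enough. ∎

### Proof of Lemma 4

The map $T$ is $C^1$ on the open set where $x\ne0$ and $u(x)\ne0$, and it is the identity elsewhere. On that open set, $\det DT(x)$ is a polynomial in $\eta$ of degree at most $d$ with constant term $1$. Each pair $(x,u)$ therefore lies in at most $d$ of the sets $D_\eta=\{(x,u):\det DT(x)=0\}$.

It follows that only countably many $D_\eta$ have positive measure under the product of a Gaussian measure and the law of $u$. For any other $\eta$, almost surely $T$ is a local diffeomorphism at almost every point of the open set. Preimages of null sets are then null.

The second claim follows from Lemma 2 applied to the indicator of a null set. The third follows by induction, since $w_k$ and $T_k$ are independent. ∎

### Proof of Theorem 2

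Write $\mathbb P_{j,x}$ and $\mathbb E_{j,x}$ for the iteration started from $w_j=x$. By Lemma 3, the operator

$$h\mapsto\mathbf 1_{B_r}(x)\,e^{-3d\ell\eta_i\|x\|/p}\,\mathbb E\,h(T_ix)$$

has norm at most $e^{-\Gamma_p(\eta_i)\eta_i^2/p}$ on $L^p(m)$. Compose these operators and apply them to $\mathbf 1_{B_\epsilon}$. By independence of the losses, for any rates satisfying the hypothesis of Lemma 3,

$$\int\Big(\mathbb E_{j,x}\Big[\mathbf 1_{B_\epsilon}(w_k)\prod_{i=j}^{k-1}\mathbf 1_{B_r}(w_i)\,e^{-3d\ell\eta_i\|w_i\|/p}\Big]\Big)^pdm(x)\le c_d\,\epsilon^{d-1}\exp\Big(-\sum_{i=j}^{k-1}\Gamma_p(\eta_i)\eta_i^2\Big).\tag{10}$$

(a) Fix a positive $\epsilon$ below the claimed bound, and choose $p$ so large that $3d\ell\epsilon<\Gamma_p(\eta)\eta$. Let $\mathcal E_j$ be the event that $w_i\in B_\epsilon$ for all $i\ge j$. By (10),

$$\int\mathbb P_{j,x}(\mathcal E_j)^p\,dm(x)\le c_d\,\epsilon^{d-1}e^{(k-j)\eta(3d\ell\epsilon-\Gamma_p(\eta)\eta)}\xrightarrow[k\to\infty]{}0 .$$

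Thus $\mathbb P_{j,x}(\mathcal E_j)=0$ for almost every $x$. Since $w_j$ has a density, $\mathbb P(\mathcal E_j)=0$. Take the union over $j$ and over rational $\epsilon$.

(b) Let $\lambda<\Gamma(\eta)\eta^2/(d-1)$, and choose $p$ so that $(d-1)\lambda<\Gamma_p(\eta)\eta^2$. By (10) with $\epsilon=e^{\lambda k}$, the functions $x\mapsto\mathbb P_{0,x}(\|w_k\|<e^{\lambda k})$ have summable $L^p(m)$ norms. Their sum is therefore finite for almost every $x$. The Borel–Cantelli lemma gives $\liminf_k k^{-1}\log\|w_k\|\ge\lambda$ almost surely. Let $\lambda$ increase to the claimed bound. ∎

### Proof of Theorem 3

If $\sum_k\eta_k^2<\infty$, take $\tau=0$, $\kappa=1$ and $p=2$. Otherwise choose $p$ with $\Gamma_p(0)>0$. In both cases, for all large $j$, inequality (10) applies and the exponential on its right side is bounded by a constant $K$ independent of $k$.

For such $j$, let $\mathcal E_j$ be the event that $w_k\to0$, that $w_i\in B_r$ for all $i\ge j$, and that $\sum_{i\ge j}\ell\eta_i\|w_i\|\le1$. On this event, the expression in square brackets in (10) is at least $e^{-3d/p}$ for all large $k$. Applying Fatou's lemma to the expectation and then to the integral gives

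$$\int\mathbb P_{j,x}(\mathcal E_j)^p\,dm(x)\le e^{3d}Kc_d\,\epsilon^{d-1}.$$

Let $\epsilon\to0$. Since $d\ge2$ and $w_j$ has a density, $\mathbb P(\mathcal E_j)=0$.

If $\sum_k\eta_k\|w_k\|<\infty$, the iterates form a Cauchy sequence. Their limit is $0$ because $\sum_k\eta_k=\infty$, so $\mathcal E_j$ occurs for all large $j$. If $\ell=0$, then $w_k\to0$ alone implies this. Both claims follow. ∎

### Proof of Theorem 4

We use functions $V(x)=\log\|x\|+g(\theta)$, with $g$ smooth on the sphere. Write $\Delta$ for the change of a quantity under $\theta\mapsto\theta+\eta\xi$. The increments of $V(w_k)$ are bounded. By the strong law for martingales, $V(w_k)$ is almost surely the sum of its conditional expected increments plus $o(k)$.

(a) It suffices to find $V$ with $\inf_\theta\mathbb E\Delta V>0$. By Assumption 1, the true expected increment is then bounded below by a positive constant near the origin. So $w_k\to0$ would force $V(w_k)\to+\infty$, which is impossible. Constants below may depend on the law of $\xi$.

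If $\mathbb E\xi=0$, take $V(x)=\frac12\log(x^\top\Sigma^{-1}x)$. Taylor expansion gives

$$\mathbb E\Delta V=\frac{(d-2)\eta^2}{2\,\theta^\top\Sigma^{-1}\theta}+O(\eta^3),$$

which is uniformly positive for small $\eta$.

Otherwise write $\mathbb E\xi=\beta e$, with $\beta>0$ and $\|e\|=1$. Put $v=1+\langle\theta,e\rangle$ and $\nu=\|Pe\|^2=v(2-v)$. The new direction is $(\theta+y)/\sqrt{1+\|y\|^2}$, where $y=\eta P\xi/(1+\eta\langle\theta,\xi\rangle)$. Hence

$$\Delta v=\eta\langle Pe,\xi\rangle+\tfrac12\eta^2(1-v)\|P\xi\|^2+O(\eta^2\sqrt\nu+\eta^3),$$

and $(\Delta v)^2\le C_0(\eta^2\nu+\eta^4)$ for some $C_0\ge1$.

Let $D=2C_0/\beta$ and $\Phi=\log(v+D\eta)$. Since $\nu\le2v$, we have $|\Delta v|/(v+D\eta)=O(\sqrt\eta)$. For small $\eta$ we may therefore use $\log(1+a)\ge a-a^2$, which gives

$$(v+D\eta)\,\mathbb E\Delta\Phi\ge\mathbb E\Delta v-\frac{C_0(\eta^2\nu+\eta^4)}{D\eta}\ge\frac{\beta\eta\nu}4+\frac{\eta^2}2(\sigma_d^2-v)-O(\eta^3).$$

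Here we used $\mathbb E\langle Pe,\xi\rangle=\beta\nu$, the bounds $\sigma_d^2\le\mathbb E\|P\xi\|^2\le1$, and $O(\eta^2\sqrt\nu)\le\beta\eta\nu/4+O(\eta^3)$.

If $v\le3/2$, then $\nu\ge v/2$, so $\mathbb E\Delta\Phi\ge c_1\eta$ for some $c_1>0$ and all small $\eta$. If $v>3/2$, then $\mathbb E\Delta\Phi\ge-O(\eta^2)$. In both cases,

$$\mathbb E\Delta\log\|x\|=\beta\eta(v-1)+O(\eta^2).$$

Thus $V=\log\|x\|+(2\beta/c_1)\Phi$ satisfies $\mathbb E\Delta V\ge\beta\eta/2-O(\eta^2)$ everywhere.

(b) Identify $\mathbb R^2$ with $\mathbb C$, so that $\xi$ is a uniform cube root of unity, and let $\vartheta=\arg x$. A step multiplies $x$ by $1+t$, where $t=\eta\xi e^{-i\vartheta}$. It multiplies $e^{in\vartheta}$ by $(1+t)^{n/2}(1+\bar t)^{-n/2}$. The moment $\mathbb E\,t^a\bar t^{\,b}$ equals $\eta^{a+b}e^{-i(a-b)\vartheta}$ if $3$ divides $a-b$, and is zero otherwise. The logarithmic and binomial series give

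$$\begin{aligned}
\mathbb E\Delta\log|x|&=\tfrac13\eta^3\cos3\vartheta+O(\eta^6),\\
\mathbb E\Delta\cos3\vartheta&=-\tfrac94\eta^2\cos3\vartheta-\tfrac1{16}\eta^3-\tfrac{35}{16}\eta^3\cos6\vartheta+O(\eta^4),\\
\mathbb E\Delta\cos6\vartheta&=-9\eta^2\cos6\vartheta+O(\eta^3).
\end{aligned}$$

For $V=\log|x|+\frac4{27}\eta\cos3\vartheta-\frac{35}{972}\eta^2\cos6\vartheta$, the oscillating terms cancel and $\mathbb E\Delta V=-\eta^4/108+O(\eta^5)$ uniformly in $\vartheta$. The strong law for martingales completes the proof. ∎
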